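# Solving Regular Nonlinear Systems with Third Order Step Lengths and No Bilinear Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study systems $F(x)=0$ in Euclidean space for which $F''$ has Lipschitz constant $c>0$ and $\|F'(x)^{-1}\|\le\beta$ within distance $2(\beta c)^{-1/2}$ of the Newton path from $x_0$. A multistep extension of the Kou–Li–Wang method reaches its region of cubic convergence after $O(1+\beta^{3/2}c^{1/2}\|F(x_0)\|)$ Jacobians and $LU$ decompositions. The constant is absolute, and no convexity, symmetry or monotonicity is assumed. The size of $F''$ affects only the work per decomposition, through a squared logarithm. On this class, in high dimension, every deterministic method needs as many evaluation points, up to a constant factor, even if it uses derivatives of all orders. The key is a rigidity theorem: if the inverse Jacobian of a quadratic map is bounded on a *real* ball, then the series of the inverse map converges on a ball whose radius is independent of the dimension and of the quadratic part. The upper bounds extend to operators with compact second derivative on Hilbert spaces and, with constants depending on the space, on UMD spaces with the approximation property.

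**Keywords:** Newton type methods; third order; bilinear operators; semilocal convergence; global complexity; quadratic operators

## 1. Introduction

Third order methods for a nonlinear equation $F(x)=0$ come from the quadratic Taylor model of $F$. For large systems the bilinear operator $F''(x)$ is too expensive, and one tries to replace it by a few values of $F$. An example is the method of Kou, Li and Wang [1],

$$
\begin{aligned} y_n&=x_n+F'(x_n)^{-1}F(x_n),\\ x_{n+1}&=y_n-F'(x_n)^{-1}F(y_n),\end{aligned}\tag{1}
$$

which needs one $LU$ decomposition per step. Its semilocal convergence was studied in [2], and under centered hypotheses by Amat, Busquier, Bermúdez and Magreñán [3]. Method (1) shows that bilinear operators are not needed for local order three. We ask whether they are needed far from the solution.

The usual smoothness hypothesis for third order methods is

$$\|F''(x)-F''(x')\|\le c\|x-x'\|.\tag{2}$$

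We combine it with the hypothesis of the theorems of Mysovskikh and Hadamard [4]: $F'(x)$ is invertible and

$$\|F'(x)^{-1}\|\le\beta\tag{3}$$

on the region considered. Put $\eta=\beta\|F(x_0)\|$ and $r=(\beta c)^{-1/2}$, and let $M$ bound $\|F''\|$. The quadratic model is reliable at distances of order $r$, however large $M$ is. A method that evaluates $F''$ and solves this model can therefore take steps of that length.

The available guarantees for methods free of bilinear operators concern steps of length $1/(\beta M)$. Semilocal theorems require $\beta M\eta$, or its analogue for divided differences, to be small [2,3]. This is also true for the Chebyshev and Halley methods [5], although $M$ can be replaced by $\|F''(x_0)\|$ [6]. Globally, damped Newton methods reach their region of fast convergence in $O(1+\beta M\eta)$ steps [7]. The ratio $\beta Mr$ of the two lengths can be arbitrarily large, and so can its affine invariant version in the sense of [8].

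For problems with more structure, the benefit of (2) is known to be available without evaluating $F''$. Nesterov discovered this for convex minimization [9], where positivity of the Hessian controls the next derivative; see also [10]. Recent work treats monotone equations [11] and stationary points of nonconvex functions [12]. A general system offers neither positivity nor a function to decrease.

In this paper we show that invertibility alone is enough. Theorem 1 bounds the entire inverse series of a quadratic operator using only (3) on a real ball. It leads to a family of methods, beginning with (1), with the following properties in Euclidean space.

- If (2) and (3) hold on $\overline B(x_0,2r)$ and $\eta\le r/200$, a member of the family using $O(\log^2(2+\beta Mr))$ values of $F$ per step converges cubically (Theorem 2).
- If they hold within distance $2r$ of the Newton path, then $O(1+\eta/r)$ such steps reach the region of cubic convergence, for every $\eta$ (Theorem 3).
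- On the latter class, in high dimension, deterministic methods need a number of evaluation points of order $\eta/r$, even with derivatives of all orders. For deterministic methods using only $F$ and $F'$, some dependence on $M$ is unavoidable (Theorem 4).

To our knowledge, Theorem 1 and these upper bounds are new. Computing the inverse series of a quadratic system with one factorization is not: it is the basis of the asymptotic numerical method [13]. Our contribution is the bound on that series and its stability when $F$ is not quadratic.

Section 2 treats quadratic operators. Sections 3 and 4 contain the semilocal and global theorems, Section 5 the lower bounds, and Section 6 an example.

## 2. Inversion of Quadratic Operators Using Only Real Hypotheses

Let $X,Y$ be real Banach spaces and write $X_{\mathbb C}=X+iX$. In Sections 2–4 we assume that $X$ has the approximation property, and that for some $H\ge1$

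$$\int_0^{2\pi}\|\operatorname{Re}f(e^{i\phi})\|^2\,d\phi\le H^2\int_0^{2\pi}\|\operatorname{Im}f(e^{i\phi})\|^2\,d\phi\tag{4}$$

for every polynomial $f:\mathbb C\to X_{\mathbb C}$ with $\operatorname{Re}f(0)=0$.

By Parseval's identity, **every Euclidean or Hilbert space is admissible with $H=1$**. In general, (4) is the boundedness of the conjugate function operator, which holds in UMD spaces [14]. The spaces $L^p$, $1<p<\infty$, are admissible. No condition is placed on the norm of $Y$.

A bilinear operator is *compact* if it maps bounded sets to relatively compact sets. In finite dimension this is automatic.

Let $A:X\to Y$ be an isomorphism, let $Q$ be symmetric and bilinear, and put $P(h)=Ah+Q(h,h)$. The formal solution of $P(h)=v$ is $\sum_{m\ge1}G_m(v)$, where the $m$-homogeneous polynomials $G_m$ are given by

$$G_1(v)=A^{-1}v,\qquad G_m(v)=-A^{-1}\sum_{i+j=m}Q(G_i(v),G_j(v)).\tag{5}$$

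Such sums always run over ordered pairs of positive integers. The classical majorant for (5) grows like $\|Q\|^{m-1}$. The next bound does not contain $\|Q\|$.

**Theorem 1.** *Let $Q$ be compact. Suppose that $P'(h)$ is invertible and $\|P'(h)^{-1}\|\le b$ for all $h\in X$ with $\|h\|\le r$. Then*

$$\|G_m(v)\|\le b\|v\|\left(\frac{8Hb\|v\|}{r}\right)^{m-1},\qquad v\in Y,\ m\ge1.\tag{6}$$

We use three facts from complex analysis. For the first two, see [15].

**(F1)** The zero set of $d$ polynomials on $\mathbb C^{d+1}$ has positive dimension at each of its points. Hence each of its points is the center of a nonconstant holomorphic disc contained in it.

**(F2)** (Rouché's theorem.) Let $U\subset\mathbb C^d$ be bounded and open. Consider a continuous family of maps into $\mathbb C^d$, over a connected parameter set, that are holomorphic near $\overline U$ and have no zero on $\partial U$. The number of zeros in $U$, counted with their positive multiplicities, is finite and constant. A zero has multiplicity one exactly when the Jacobian is invertible there.

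**(F3)** (Poletsky [16].) If $\varphi:\mathbb C^d\to\mathbb R$ is continuous, then

$$u(x)=\inf\left\{\frac1{2\pi}\int_0^{2\pi}\varphi(f(e^{i\phi}))\,d\phi:\ f\text{ a polynomial},\ f(0)=x\right\}$$

is plurisubharmonic or identically $-\infty$.

The midpoint identity used below is familiar from the quadratic case of the Jacobian problem [17]. The link between inequalities such as (4) and plurisubharmonic functions is also known [18].

**Proof.** By homogeneity, assume $b\|v\|=1$. We first take $X$ of finite dimension, extend $P$ to $X_{\mathbb C}$, and set

$$Z=\{(x,z)\in X_{\mathbb C}\times\mathbb C:\ P(x)=zv\},\qquad \delta=\frac r{8H}.$$

- *A bound for imaginary parts.*

For real $p,q$ we have $\operatorname{Im}P(p+iq)=Aq+2Q(p,q)=P'(p)q$. The derivative here is taken at a real point, so

$$\|\operatorname{Im}x\|\le|\operatorname{Im}z|\qquad\text{if }(x,z)\in Z,\ \|\operatorname{Re}x\|\le r.\tag{7}$$

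If moreover $z$ is real, then $x$ is real, and the identity $P(x)=P'(x/2)x$ gives

$$\|x\|\le|z|.\tag{8}$$

- *An auxiliary function.*

There is a plurisubharmonic function $u$ on $X_{\mathbb C}$ such that

$$u(p+iq)\le H^2\|q\|^2-\|p\|^2,\qquad u(iq)\ge0\qquad(p,q\in X).\tag{9}$$

For a Euclidean norm, take the pluriharmonic function $\|q\|^2-\|p\|^2$. In general, apply (F3) to $\varphi(p+iq)=H^2\|q\|^2-\|p\|^2$. Constant polynomials give the first inequality, and (4) gives the second.

- *No point $(\hat x,\hat z)\in Z$ has $|\hat z|\le\delta$ and $\|\operatorname{Re}\hat x\|=r/2$.*

Suppose there is one. After conjugation we may assume $\operatorname{Im}\hat z\ge0$. Put $a=\operatorname{Re}\hat x$ and

$$K=\{(x,z)\in Z:\ \|\operatorname{Re}x\|\le r,\ 0\le\operatorname{Im}z\le2\delta\}.$$

On $K$, (7) bounds $x$, and then $zv=P(x)$ bounds $z$. Thus $K$ is compact. Consider the plurisubharmonic function

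$$\Phi(x,z)=u(x-a)-\operatorname{Re}(z^2)-Hr\operatorname{Im}z.$$

Write $z=s+it$. By (7), (9) and $H\ge1$, on $K$ we have

$$\Phi(x,z)\le-\|\operatorname{Re}x-a\|^2-s^2-Ht(r-2Ht),$$

and each of the three terms is nonpositive. We examine the points where an inequality defining $K$ is an equality.

1. If $\|\operatorname{Re}x\|=r$, the first term is at most $-r^2/4$.
2. If $t=2\delta$, the third term equals $-r^2/8$.
3. If $t=0$, then (8) gives $\|x-a\|+|s|\ge\|a\|=r/2$. The first two terms then add up to at most $-r^2/8$.

So $\Phi\le-r^2/8$ at all these points. On the other hand, $\hat x-a$ is purely imaginary. With $\hat t=\operatorname{Im}\hat z\in[0,\delta]$, (9) gives

$$\Phi(\hat x,\hat z)\ge-\delta^2+2\hat t^{\,2}-Hr\hat t\ge\delta^2-\frac{r^2}8,$$

because $2t^2-Hrt$ decreases on $[0,\delta]$.

Let $|\cdot|$ be a Hermitian norm on $X_{\mathbb C}\times\mathbb C$. For small $\varepsilon>0$, the upper semicontinuous function $\Phi+\varepsilon|\cdot|^2$ attains its maximum over $K$ at a point where all three inequalities are strict. By (F1), this point is the center of a small nonconstant holomorphic disc in $K$. The circular means of $\Phi$ on this disc are at least its value at the center. Those of $|\cdot|^2$ are strictly larger than its value at the center. This contradicts maximality.

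- *The solution is holomorphic for $|z|<\delta$.*

Let $U=\{x:\|\operatorname{Re}x\|<r/2,\ \|\operatorname{Im}x\|<r\}$. By the preceding step and (7), the equation $P(x)=zv$ has no solution on $\partial U$ when $|z|\le\delta$. For $z=0$, its only solution in $U$ is $x=0$, by (8), and $P'(0)=A$ is invertible.

By (F2), for each $|z|\le\delta$ there is exactly one solution $\gamma(z)\in U$, and $P'(\gamma(z))$ is invertible. The implicit function theorem shows that $\gamma$ is holomorphic for $|z|<\delta$. Comparing coefficients gives $\gamma(z)=\sum_m G_m(v)z^m$.

The coefficients are real. Hence, for $0<\tau<\delta$,

$$\tau^mG_m(v)=\frac1\pi\int_0^{2\pi}\operatorname{Im}\gamma(\tau e^{i\phi})\,\sin m\phi\,d\phi.$$

By (7) and the Cauchy–Schwarz inequality,

$$\tau^m\|G_m(v)\|\le\frac\tau\pi\int_0^{2\pi}|\sin\phi\,\sin m\phi|\,d\phi\le\tau.$$

Letting $\tau\to\delta$ proves (6).

- *Infinite dimension.*

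By compactness and the approximation property, there are finite rank operators $\Pi_\nu$ on $X$ such that $Q_\nu=A\Pi_\nu A^{-1}Q$ tends to $Q$ in norm. Let $E_\nu$ be the span of $A^{-1}v$ and the range of $\Pi_\nu$. This subspace inherits (4). The map $P_\nu(h)=Ah+Q_\nu(h,h)$ sends $E_\nu$ into $AE_\nu$, which has the same dimension. For $h,e\in E_\nu$ with $\|h\|\le r$,

$$\|P_\nu'(h)e\|\ge(b^{-1}-2r\|Q-Q_\nu\|)\|e\|.$$

For large $\nu$, the finite dimensional result therefore applies with constants $b_\nu\to b$. For fixed $m$, the vector defined by (5) depends continuously on $Q$, so (6) passes to the limit. ∎

The theorem is special to degree two. The real function $h+\lambda h^3$ has $b=1$ for every $\lambda>0$, while the third coefficient of its inverse is $-\lambda$.

**Corollary 1.** *Let $F:X\to Y$ be of class $C^3$, with every $F''(x)$ compact, and suppose that (2) and (3) hold on $X$. Then the inverse $G=F^{-1}$ satisfies, for $y\in Y$ and $\|v\|\le1$,*

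$$\|G''(y)(v,v)\|\le64H\beta^{5/2}c^{1/2},\qquad\|G'''(y)(v,v,v)\|\le3073H^2\beta^4c.$$

*In particular, if such an $F$ is quadratic, then it is affine.*

**Proof.** The inverse exists by Hadamard's theorem [19]. Suppose $c>0$, let $r=(\beta c)^{-1/2}$, and take $A=F'(x)$, $Q=\frac12F''(x)$ at $x=G(y)$. For $\|h\|\le r$,

$$\|P'(h)-F'(x+h)\|\le\frac{cr^2}2\le\frac1{2\beta},\qquad\text{so}\qquad\|P'(h)^{-1}\|\le2\beta.\tag{10}$$

Differentiating $F\circ G=I$ gives

$$G''(y)(v,v)=2G_2(v),\qquad G'''(y)(v,v,v)=6G_3(v)-A^{-1}F'''(x)(A^{-1}v)^3.$$

Now apply (6) with $b=2\beta$. The case $c=0$ follows by letting $c\downarrow0$. ∎

## 3. Semilocal Convergence Beyond the Kantorovich Condition

In this section and the next, $F$ is a $C^2$ operator from an open subset of $X$ into $Y$, and every $F''(x)$ is compact. We fix $\beta>0$, $c\ge0$ and $r>0$, and set

$$\beta cr^2\le1,\qquad\rho=\frac r{100H}.\tag{11}$$

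We call $F$ *regular* on a closed ball if the ball lies in its domain and (2) and (3) hold there.

Given $k\ge2$, a point $x$ and a target $w\in Y$, we define a step towards the solution of $F=w$. If $w=F(x)$, put $T_k(x,w)=x$. Otherwise let

$$A=F'(x),\qquad h_1=A^{-1}(w-F(x)),\qquad\sigma=\|h_1\|.$$

Once $h_i$ is known, write $h_i=\lambda_ip_i$, where $\lambda_i=\|h_i\|/\sigma$ and $p_i=0$ if $h_i=0$. Thus $\|p_i\|\le\sigma$. Define

$$
\begin{aligned}
D_{ii}&=F(x-p_i)-F(x)+Ap_i,\\
D_{ij}&=\tfrac12\big(F(x-p_i-p_j)-F(x-p_i)-F(x-p_j)+F(x)\big),\qquad i\ne j,\\
h_m&=-A^{-1}\sum_{i+j=m}\lambda_i\lambda_jD_{ij},\qquad 2\le m\le k,\\
T_k(x,w)&=x+h_1+\dots+h_k.
\end{aligned}\tag{12}
$$

The step uses one Jacobian, one $LU$ decomposition and $k$ linear solves. It evaluates $F$ at $x$, at $x-p_i$ for $i<k$, and at $x-p_i-p_j$ for $i<j$, $i+j\le k$. This makes $\lfloor(k+1)^2/4\rfloor$ values of $F$, in any dimension. The $D_{ij}$ are vectors, and no bilinear operator is formed.

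For $k=2$ and $w=0$, the point $x-p_1$ is $y=x+A^{-1}F(x)$, and $h_2=-A^{-1}(F(y)-2F(x))$. Hence $T_2(x,0)=y-A^{-1}F(y)$, which is method (1).

**Lemma 1.** *Let $F$ be regular on $\overline B(x,r)$ and let $\|F''(x)\|\le M$. Put $\eta=\beta\|w-F(x)\|$ and $\theta=\eta/\rho$. If $\theta\le1$, then $x^+=T_k(x,w)$ is well defined and*

$$\|x^+-x\|\le5\eta,\qquad\beta\|F(x^+)-w\|\le\eta\left(\frac{\theta^2}{250}+13\beta M\eta\,\theta^{k-1}\right).\tag{13}$$

**Proof.** We may assume $\eta>0$. Since $\sigma\le\eta\le\rho$, all evaluation points lie in the ball. Let $Q=\frac12F''(x)$. As in (10), Theorem 1 applies with $b=2\beta$.

- *A bound for the errors of the differences.*

Taylor's formula gives $\|D_{ii}-Q(p_i,p_i)\|\le c\sigma^3/6$. For $i\ne j$,

$$D_{ij}=\frac12\int_0^1\!\!\int_0^1F''(x-sp_i-tp_j)(p_i,p_j)\,ds\,dt,$$

so $\|D_{ij}-Q(p_i,p_j)\|\le c\sigma^3/2$. Define

$$v_m=Ah_m+\sum_{i+j=m}Q(h_i,h_j),\qquad1\le m\le k.\tag{14}$$

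Then $v_1=w-F(x)$, and

$$\|v_m\|\le\frac{c\eta}2\sum_{i+j=m}\|h_i\|\,\|h_j\|,\qquad m\ge2.\tag{15}$$

Propagating these errors directly through (12) would bring in powers of $M$. We treat them instead as a perturbation of the right-hand side.

- *A bound for the corrections.*

Let $\widehat G_\ell$ be the symmetric $\ell$-linear operator associated with $G_\ell$. By the polarization formula, its norm is at most $\ell^\ell/\ell!\le e^{\ell-1}$ times that of $G_\ell$. Thus (6) gives

$$\|\widehat G_\ell\|\le2\beta(2\beta\Lambda)^{\ell-1},\qquad\Lambda=\frac{8eH}r.$$

For $m\le k$ put

$$v(t)=\sum_{i\le m}v_it^i,\qquad S_m=\sum_{i\le m}\|h_i\|\theta^{-i},\qquad W_m=2\beta\sum_{i\le m}\|v_i\|\theta^{-i}.$$

By (5), the formal power series $g(t)=\sum_\ell G_\ell(v(t))$ satisfies $Ag+Q(g,g)=v(t)$ and has no constant term. Comparison with (14) shows that its first $m$ coefficients are $h_1,\dots,h_m$. Expanding each $G_\ell(v(t))$ by multilinearity, we get

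$$S_m\le\sum_{\ell\ge1}W_m(\Lambda W_m)^{\ell-1}.\tag{16}$$

We claim that $S_m\le5\rho$. This holds for $S_0=0$. If it holds for $m-1$, then (15) and (11) give

$$W_m\le2\rho+\beta c\eta S_{m-1}^2\le2\rho+\frac{25\rho^3}{r^2}\le2.01\rho.$$

Hence $\Lambda W_m<1/2$, and (16) gives $S_m\le2W_m\le5\rho$.

Since $\theta\le1$, it follows that

$$\sum_{i\le k}\|h_i\|\le\theta S_k\le5\eta,\qquad\sum_{\substack{i,j\le k\\ i+j>k}}\|h_i\|\,\|h_j\|\le\theta^{k+1}S_k^2\le25\eta^2\theta^{k-1}.\tag{17}$$

- *A bound for the residual.*

Let $h=x^+-x$, so that $\|h\|\le5\eta<r$. By Taylor's formula and (14),

$$F(x^+)-w=\sum_{m=2}^kv_m+\sum_{\substack{i,j\le k\\ i+j>k}}Q(h_i,h_j)+R,\qquad\|R\|\le\frac c6\|h\|^3.$$

From (15) and (17),

$$\beta\|F(x^+)-w\|\le\left(\frac{25}2+\frac{125}6\right)\beta c\eta^3+\frac{25}2\beta M\eta^2\theta^{k-1}.$$

Finally, $\beta c\eta^2\le10^{-4}\theta^2$, which gives (13). ∎

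We also need an injectivity estimate. Let $F$ be regular on a ball of radius $2r$, and let $x,x'$ lie in it. In the Taylor expansions about their midpoint the quadratic terms cancel, so

$$\left\|F(x)-F(x')-F'\!\left(\tfrac{x+x'}2\right)(x-x')\right\|\le\frac c{24}\|x-x'\|^3\le\frac2{3\beta}\|x-x'\|.$$

Consequently,

$$\|x-x'\|\le3\beta\|F(x)-F(x')\|.\tag{18}$$

**Theorem 2.** *Let $F$ be regular on $\overline B(x_0,2r)$, with $\|F''\|\le M$ there. Put $\eta=\beta\|F(x_0)\|$ and let $k\ge2$. Assume that*

$$\theta:=\frac{100H\eta}r\le\frac12,\qquad\beta M\eta\,\theta^{k-1}\le\frac1{30}.\tag{19}$$

*Then the iteration $x_{n+1}=T_k(x_n,0)$ is well defined and stays in $\overline B(x_0,10\eta)$. It converges to the only zero $x^*$ of $F$ in $\overline B(x_0,2r)$, and*

$$\|x_n-x^*\|\le10\eta\cdot2^{-(3^n-1)/2}.$$

*The second condition in (19) follows from the first whenever $2^{k-1}\ge30\beta M\eta$.*

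**Proof.** Assume $\eta>0$ and put $\eta_n=\beta\|F(x_n)\|$. Suppose that $\eta_j\le2^{-j}\eta$ for $j\le n$, and that $\|x_{j+1}-x_j\|\le5\eta_j$ for $j<n$. Then $\|x_n-x_0\|\le10\eta<r$, so Lemma 1 applies at $x_n$. It gives $\|x_{n+1}-x_n\|\le5\eta_n$ and, because $k\ge2$,

$$\eta_{n+1}\le\eta_n\left(\frac{\eta_n}\eta\right)^2\left(\frac1{1000}+\frac{13}{30}\right)\le\frac{\eta_n^3}{2\eta^2}.$$

This completes the induction and shows that $\eta_n\le\eta\,2^{-(3^n-1)/2}$. The sequence is Cauchy, its limit $x^*$ is a zero of $F$, and $\|x_n-x^*\|\le5\sum_{j\ge n}\eta_j\le10\eta_n$. Uniqueness follows from (18). ∎

With a suitable $k$, the only restriction on the starting point is $\eta\le r/(200H)$, whatever the value of $M$.

The theorem also applies to method (1) itself. For $k=2$, (19) reads

$$\eta\le\min\left\{\frac r{200H},\ \sqrt{\frac r{3000H\beta M}}\right\}.$$

When $\beta Mr$ is large, the admissible $\eta$ exceeds the Kantorovich scale $1/(\beta M)$ by a factor of order $\sqrt{\beta Mr/H}$. In exchange, we assume (3) on the whole ball, whereas [2,3] assume it only at $x_0$. The numerical constants have not been optimized.

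## 4. A Variant Using Continuation

For a distant starting point we move the target gradually from $F(x_0)$ to $0$. A *Newton path* is a continuous map $\xi:[0,1]\to X$ with $\xi(0)=x_0$ and $F(\xi(t))=(1-t)F(x_0)$.

**Theorem 3.** *Suppose that there is a Newton path $\xi$ such that $F$ is regular, with $\|F''\|\le M$, on every ball $\overline B(\xi(t),2r)$. Let $\eta=\beta\|F(x_0)\|>0$. Choose $k\ge2$ with $2^k\ge\beta Mr$, and define*

$$N=\left\lceil\frac{400H\eta}r\right\rceil,\qquad t_n=\min\{1,n/N\},\qquad x_{n+1}=T_k\big(x_n,(1-t_{n+1})F(x_0)\big).\tag{20}$$

*Then the iteration is well defined and converges to the zero $x^*=\xi(1)$. For $j\ge0$,*

$$\tfrac13\|x_{N+j}-x^*\|\le\beta\|F(x_{N+j})\|\le\rho\,4^{-3^j}.$$

**Proof.** Write $w_n=(1-t_n)F(x_0)$ and $\xi_n=\xi(t_n)$. Note that $\beta\|w_{n+1}-w_n\|\le\eta/N\le\rho/4$. We prove by induction that

$$\beta\|F(x_n)-w_n\|\le\rho/4,\qquad\|x_n-\xi_n\|\le\rho.\tag{21}$$

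This is clear for $n=0$. If it holds for $n$, then $F$ is regular on $\overline B(x_n,r)$, and

$$\theta_n:=\frac{\beta\|w_{n+1}-F(x_n)\|}\rho\le\frac12.$$

Since $\beta M\rho\le2^k/100$, Lemma 1 gives $\|x_{n+1}-x_n\|\le5\rho/2$ and

$$\frac{\beta\|F(x_{n+1})-w_{n+1}\|}\rho\le\theta_n^3\left(\frac1{250}+\frac{13}{100}\,2^k\theta_n^{k-2}\right)\le\theta_n^3.\tag{22}$$

This proves the first part of (21) for $n+1$.

The point $x_{n+1}$ lies in $\overline B(\xi_n,2r)$. For $t_n\le t\le t_{n+1}$, as long as $\xi(t)$ remains in this ball, (18) gives $\|\xi(t)-\xi_n\|\le3\rho/4$. By continuity it cannot leave the ball. We may therefore apply (18) to $x_{n+1}$ and $\xi_{n+1}$, which proves the second part of (21).

For $n\ge N$ we have $w_n=0$. Thus $\theta_N\le1/4$, and (22) becomes $\theta_{n+1}\le\theta_n^3$. Together with (18), this gives the stated bounds. ∎

If (2) and (3) hold on all of $X$, with $c>0$, the Newton path exists by Hadamard's theorem, and we can take $r=(\beta c)^{-1/2}$. In a Euclidean or Hilbert space, and from any starting point, we then obtain $\beta\|F(x_n)\|\le\varepsilon r$, for $0<\varepsilon<1/4$, after

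$$\left\lceil400\,\beta^{3/2}c^{1/2}\|F(x_0)\|\right\rceil+O(\log\log(1/\varepsilon))$$

Jacobians and decompositions. With the least admissible $k$, each step uses $O(\log^2(2+\beta Mr))$ values of $F$.

## 5. Lower Bounds

A *deterministic method* is given the dimension, $x_0$ and the constants of the problem class. It chooses points $z_1,z_2,\dots$, each as an arbitrary function of the information received at the previous ones. Its output counts as one of these points. All norms in this section are Euclidean.

The proof uses the resisting oracle technique of Nemirovski and Yudin [20]. The idea of hiding a path in a tube appears in [21].

**Theorem 4.**

*(a) There is an absolute constant $C_0$ with the following property. Let $\beta,c,\eta>0$ and $r=(\beta c)^{-1/2}$. For every deterministic method that receives $F$ and all its derivatives, there is a $C^\infty$ system, in some finite dimension, that satisfies the hypotheses of Theorem 3 with $\beta\|F(x_0)\|\le\eta$ and $\beta Mr\le C_0$, and for which*

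$$\beta\|F(z_n)\|\ge r\qquad\text{for all }n\le\frac\eta{C_0r}-2.$$

*(b) Let $N\ge1$ and $0<\tau\le1$. For every deterministic method that receives only $F$ and $F'$, there is a quadratic system, regular on $\overline B(0,1)$ with $\beta=2$ and $c=0$, such that $\|F(0)\|=\tau$ and $\|F(z_n)\|>\tau/2$ for all $n\le N$.*

**Proof.** (a) Replacing $F(x)$ by $(r/\beta)F(x/r)$ reduces the problem to $\beta=c=r=1$.

Let $J\ge2$, and let $e_0,\dots,e_J$ be orthonormal in $\mathbb R^{2J+1}$, with $e_0$ fixed. Fix a smooth function $\alpha:[0,1]\to[0,\pi/2]$ equal to $0$ near $0$ and to $\pi/2$ near $1$. Define a smooth curve on the unit sphere by

$$\gamma(t)=\cos\alpha(t-j)\,e_j+\sin\alpha(t-j)\,e_{j+1},\qquad j\le t\le j+1,\quad 0\le j<J,$$

with $\gamma=e_0$ for $t\le0$ and $\gamma=e_J$ for $t\ge J$.

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/4,\infty)$. On $\mathbb R\times\mathbb R^{2J+1}$ put

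$$F_1(t,p)=\big(t-J,\ \Psi(p-\gamma(t))\big),\qquad\Psi(q)=\chi(\|q\|^2)\,q+(1-\chi(\|q\|^2))\,e_0.$$

The second and third derivatives of $F_1$ are bounded by an absolute constant $C$. The curve $(t,\gamma(t))$, $0\le t\le J$, traces a Newton path from $(0,e_0)$.

Let $a=1+\sup\|\gamma'\|$, which is an absolute constant. Within distance $1/(5a)$ of the path we have $F_1(t,p)=(t-J,p-\gamma(t))$, and so $\|(F_1')^{-1}\|\le a$. Set

$$L=\max\{10a,\sqrt{aC}\},\qquad C_0=aL,\qquad F(x)=C_0F_1(x/L),\qquad x_0=(0,Le_0).$$

Then $\|F'''\|\le1$ and $\|F''\|\le C_0$ everywhere, and $\|(F')^{-1}\|\le1$ within distance $2$ of the path. Also $\|F(x_0)\|=C_0J$. We take $J=\lfloor\eta/C_0\rfloor$; if this is less than $2$, the assertion is empty.

It remains to choose the vectors. When the method selects $z_n=L(t_n,p_n)$, with $n\le J$, choose $e_n$ orthogonal to $e_0,\dots,e_{n-1}$ and to $p_1,\dots,p_n$. In this way $p_n\perp e_j$ for all $j\ge n$. There are two cases.

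- If $t_n<n$, then near $z_n$ the map $F$ depends only on $e_0,\dots,e_n$.
- If $t_n\ge n$, then $p_n\perp\gamma(t_n)$, so $\|p_n-\gamma(t_n)\|\ge1$. Hence $F_1(t,p)=(t-J,e_0)$ near $(t_n,p_n)$.

In both cases the answer does not depend on the later choices, so the construction is consistent. For $n\le J-1$, the first case gives $|t_n-J|\ge1$, and the second gives a second component of norm one. Therefore $\|F(z_n)\|\ge C_0\ge1$.

(b) Let $e_1,\dots,e_{N+1}$ be orthonormal in $\mathbb R^{2N+1}$, with $e_1$ fixed. Write $x^{(j)}=\langle x,e_j\rangle$, and let $\Pi$ be the orthogonal projection onto $e_1^\perp$. For $\kappa\ge1$ put

$$F(x)=(x^{(1)}-\tau)e_1+\kappa\Big(\Pi x-\frac14\sum_{j=1}^N(x^{(j)})^2e_{j+1}\Big).$$

We have $F'(x)=(I-\Pi+\kappa\Pi)(I-S(x))$, where $S(x)h=\frac12\sum_jx^{(j)}h^{(j)}e_{j+1}$. On the unit ball $\|S(x)\|\le1/2$, so $\beta=2$ is admissible.

If $\|F(x)\|\le\tau/2$, then $x^{(1)}\ge\tau/2$ and $x^{(j+1)}\ge(x^{(j)})^2/4-1/\kappa$ for $j\le N$. Fix $\kappa$, depending only on $N$ and $\tau$, so large that these inequalities force $x^{(N+1)}>0$.

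After the method selects $z_n$, choose $e_{n+1}$ orthogonal to $e_1,\dots,e_n$ and to $z_1,\dots,z_n$. The terms with $j>n$ vanish at $z_n$ together with their first derivatives, so the answers are consistent. All of $z_1,\dots,z_N$ are orthogonal to $e_{N+1}$, and hence have residual larger than $\tau/2$. ∎

For reaching $\beta\|F\|<r$ on the class of Theorem 3, with $r=(\beta c)^{-1/2}$ and unrestricted dimension, bilinear and higher operators thus reduce the deterministic worst-case number of evaluation points by at most a factor $O(\log^2(2+\beta Mr))$. Part (b) shows that a method using only $F$ and $F'$ cannot be wholly independent of $M$, whereas one evaluation of $F,F',F''$ determines a quadratic system.

We do not claim that the squared logarithm is optimal. Nor does (a) give a lower bound for the smaller class in which (3) holds on the whole space. We also leave open whether Theorem 1 holds without compactness, or in spaces such as $C[0,1]$ where (4) fails.

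## 6. Example

The following example compares the hypotheses. Take $\kappa=10^8$ and

$$P_0(s,t,u)=\big(\kappa s,\ t-\kappa s^2,\ \kappa(u-t^2)\big).$$

On the unit ball, the squared Frobenius norm of $(P_0')^{-1}$ is at most $3+4s^2+4t^2+16s^2t^2\le11$. Let $P$ be the direct sum of any number of copies of $P_0$, so that $\|(P')^{-1}\|\le4$ on the Euclidean unit ball.

Couple the copies through any $C^3$ map $E$ that vanishes at $0$ together with its first two derivatives and satisfies $\|E'''\|\le1/4$. With $e_2$ the second coordinate vector, consider

$$F(x)=P(x)+E(x)-10^{-4}e_2,\qquad x_0=0.$$

The affine invariant Kantorovich quantity is

$$\|F'(x_0)^{-1}F''(x_0)\|\,\|F'(x_0)^{-1}F(x_0)\|\ge2\cdot10^4,$$

far above the classical threshold $1/2$.

On the unit ball $\|E'\|\le1/8$ and $\|E''\|\le1/4$. We can therefore take $H=1$, $\beta=8$, $c=1/4$, $r=1/2$ and $M=2\kappa+1/4$. This gives

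$$\eta=8\cdot10^{-4},\qquad\theta=0.16,\qquad\beta M\eta\,\theta^{10}<0.015<\frac1{30}.$$

Theorem 2 applies with $k=11$. The iteration converges cubically, with one $LU$ decomposition and $36$ values of $F$ per step, for every such coupling and any number of copies.

## References

1. Kou, J.; Li, Y.; Wang, X. A modification of Newton method with third-order convergence. *Appl. Math. Comput.* **2006**, *181*, 1106–1111.
2. Amat, S.; Bermúdez, C.; Busquier, S.; Plaza, S. On a third-order Newton-type method free of bilinear operators. *Numer. Linear Algebra Appl.* **2010**, *17*, 639–653.
3. Amat, S.; Busquier, S.; Bermúdez, C.; Magreñán, Á.A. Expanding the applicability of a third order Newton-type method free of bilinear operators. *Algorithms* **2015**, *8*, 669–679.
4. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
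5. Amat, S.; Busquier, S. Third-order iterative methods under Kantorovich conditions. *J. Math. Anal. Appl.* **2007**, *336*, 243–261.
6. Ezquerro, J.A.; Hernández, M.A. Halley's method for operators with unbounded second derivative. *Appl. Numer. Math.* **2007**, *57*, 354–360.
7. Polyak, B.; Tremba, A. New versions of Newton method: Step-size choice, convergence domain and under-determined equations. *Optim. Methods Softw.* **2020**, *35*, 1272–1303.
8. Deuflhard, P. *Newton Methods for Nonlinear Problems*; Springer: Berlin, Germany, 2004.
9. Nesterov, Y. Superfast second-order methods for unconstrained convex optimization. *J. Optim. Theory Appl.* **2021**, *191*, 1–30.
10. Doikov, N.; Mishchenko, K.; Nesterov, Y. Super-universal regularized Newton method. *SIAM J. Optim.* **2024**, *34*, 27–56.
11. Accelerated second-order methods for monotone equations under higher-order smoothness. Preprint, **2026**, arXiv:2612.10213.
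12. He, C.; Zhang, S. Proximal point Newton methods for nonconvex optimization. Preprint, **2026**, arXiv:2610.36256.
13. Cochelin, B. A path-following technique via an asymptotic-numerical method. *Comput. Struct.* **1994**, *53*, 1181–1192.
14. Hytönen, T.; van Neerven, J.; Veraar, M.; Weis, L. *Analysis in Banach Spaces, Volume I*; Springer: Cham, Switzerland, 2016.
15. Chirka, E.M. *Complex Analytic Sets*; Kluwer: Dordrecht, The Netherlands, 1989.
16. Poletsky, E.A. Plurisubharmonic functions as solutions of variational problems. *Proc. Sympos. Pure Math.* **1991**, *52*, Part 1, 163–171.
17. Bass, H.; Connell, E.H.; Wright, D. The Jacobian conjecture: Reduction of degree and formal expansion of the inverse. *Bull. Amer. Math. Soc.* **1982**, *7*, 287–330.
18. Osękowski, A.; Yaroslavtsev, I. The Hilbert transform and orthogonal martingales in Banach spaces. *Int. Math. Res. Not.* **2021**, 11670–11730.
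19. Plastock, R. Homeomorphisms between Banach spaces. *Trans. Amer. Math. Soc.* **1974**, *200*, 169–183.
20. Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
21. Hirsch, M.D.; Papadimitriou, C.H.; Vavasis, S.A. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* **1989**, *5*, 379–416.
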